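# The Limits of Sample Compression for the Area Under the ROC Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal et al. (2005) suggested sample compression as an alternative to their uniform convergence bound for the area under the ROC curve (AUC). We determine, for every class of ranking functions, how far a sample can be compressed without losing any of the best empirical AUC in the class. Samples may repeat instances, a compressed message is an ordered list of examples together with some bits, and the reconstruction may be any pairwise preference function. With n examples of each label, the optimal size is O(1), Θ(n^{2/3}) or Θ(n). It is bounded exactly when the bipartite rank-shatter coefficients grow polynomially, and linear exactly when the level sets have infinite VC dimension. The lower bounds allow any finite amount of side information. In the two unbounded cases they are attained by real-valued reconstructions.

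For functions on the integers with at most d ≤ n modes, the optimal size is Θ(d^{1/3}n^{2/3}), or Θ(d^{2/3}n^{1/3}) if no instance is repeated. For this class, even with lossy compression, the best guarantee from the standard square-root compression bound has order (d ln n/n)^{2/5} when d ln n ≤ n. Uniform convergence gives the exponent 1/2.

**Keywords:** Area Under the ROC Curve, Ranking, Sample Compression, Lower Bounds, Rank-Shatter Coefficients.

## 1. Introduction

In bipartite ranking, a learner sees positive and negative examples and looks for a real-valued function that scores positives above negatives. The usual measure of success is the AUC, the proportion of positive-negative pairs placed in the right order.

Agarwal et al. (2005) compared two uniform convergence bounds for the AUC. Their own counts the matrices of pairwise comparisons that a class can produce. The other, based on Freund et al. (2003), counts the patterns obtained by thresholding. They closed by asking whether other techniques give better or different bounds, and named sample compression as a candidate. This paper works out what compression can deliver.

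### 1.1 Compression in (Binary) Classification

A compression scheme keeps a few training examples and a few bits, and reconstructs a predictor from them (Littlestone and Warmuth, 1986). If it keeps k of n examples, the training and test errors of the predictor differ by $O(\sqrt{k\ln n/n})$ with high probability (see also Graepel et al., 2005).

For classification, this method covers every class that uniform convergence covers. Each class of finite VC dimension has a scheme whose size is independent of n (Moran and Yehudayoff, 2016). The same size suffices to match the best training error on noisy samples (David et al., 2016).

### 1.2 Compression in (Bipartite) Ranking

The AUC behaves differently. Consider samples with up to m positive and n negative examples, in which instances may repeat, and put $\mu=\min(m,n)$. We require the reconstruction to match the best empirical AUC in the class. Every class then belongs to one of three regimes.

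| Rank-shatter coefficients | VC dimension of level sets | Optimal size | Example |
|---|---|---|---|
| polynomial | finite | $O(1)$ | linear functions |
| not polynomial | finite | $\Theta(\min\{\mu,(mn)^{1/3}\})$ | unimodal functions on $\mathbb N$ |
| not polynomial | infinite | $\Theta(\mu)$ | all functions on $\mathbb N$ |

The constants may depend on the class. We allow reconstructions to be non-transitive preference functions, which strengthens the lower bounds. Only the upper bound in the first row uses this freedom.

Thus the two complexity measures compared by Agarwal et al. mark the two boundaries of compressibility. Classes in the middle row have uniform convergence at the usual rate, yet any exact scheme for them keeps polynomially many examples.

Section 2 gives the definitions, and Section 3 constructs the schemes. Section 4 proves matching lower bounds, including the sharp dependence on the number of modes for multimodal functions. Section 5 treats lossy compression and compares the resulting generalization bounds with uniform convergence. Section 6 lists open questions.

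## 2. AUC Compression Size

Let $\mathcal F$ be a nonempty class of real-valued functions on a set $\mathcal X$. An *$(m,n)$-sample* is a sequence in $\mathcal X\times\{-1,+1\}$ with between 1 and $m$ positive examples and between 1 and $n$ negative examples. It is *simple* if no instance occurs twice. Asymptotic statements are made for $\mu=\min(m,n)$ larger than an absolute constant.

**Definition 1 (Preference function)** *A preference function is a map $g:\mathcal X^2\to\{-1,0,1\}$ with $g(x,z)=-g(z,x)$. Its empirical AUC $\hat A(g;S)$ is the average of $(1+g(x,z))/2$ over positive examples $x$ and negative examples $z$ of $S$. Its accuracy $A(g)$ is the expectation of the same quantity for independent draws from class-conditional distributions $\mathcal D_{+1}$ and $\mathcal D_{-1}$.*

A real-valued $f$ is evaluated through $\tilde f(x,z)=\operatorname{sign}(f(x)-f(z))$, so ties count one half. General preference functions are used for ranking by Cohen et al. (1999) and Ailon and Mohri (2008).

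**Definition 2 (Compression size)** *A message of size $k$ is a sequence of at most $k$ labeled examples together with at most $k$ bits. It is drawn from $S$ if its examples occur in $S$. A decoder of size $k$ maps such messages to preference functions. It has slack $\epsilon\ge0$ for $(\mathcal F,m,n)$ if from every $(m,n)$-sample $S$ one can draw a message whose decoding $g$ satisfies*
$$\hat A(g;S)\ \ge\ \max_{f\in\mathcal F}\hat A(f;S)-\epsilon .$$
*Let $\kappa(\mathcal F,m,n)$ be the least size of a decoder with slack zero. Define $\kappa^\circ(\mathcal F,m,n)$ in the same way using only simple samples.*

A *ranking decoder* is one whose outputs are all induced by real-valued functions. A *$k$-example decoder* receives at most $k$ examples, but its side information ranges over an arbitrary finite set, which may depend on $m$ and $n$.

The examples in a message are ordered. If they must instead form a subsequence of $S$, as in David et al. (2016), their order can be sent with $O(k\ln k)$ further bits. Our lower bounds hold under either convention.

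**Definition 3 (Two dimensions)** *Let $\mathcal L$ be the family of level sets $\{x:f(x)\ge t\}$, and $\mathcal P$ the family of sets $\{(x,z):f(x)>f(z)\}$, for $f\in\mathcal F$ and $t\in\mathbb R$. Write $V$ and $D$ for their respective VC dimensions.*

These dimensions correspond to the coefficients in Agarwal et al. (2005). The rank-shatter coefficient $r(\mathcal F,m,n)$ is the largest number of matrices $(\tilde f(x_i,z_j))_{i\le m,\,j\le n}$ obtained on fixed instances as $f$ varies. The coefficient $s(\check{\mathcal F},n)$ is the largest number of vectors $(\tilde f(x_i,z))_{i\le n}$ obtained on fixed $x_1,\dots,x_n$ as both $f$ and $z$ vary.

**Lemma 4** *If $D<\infty$, then $r(\mathcal F,n,n)\le(2n^2+1)^D$; otherwise $r(\mathcal F,n,n)\ge2^n$. If $V<\infty$, then $s(\check{\mathcal F},n)\le(n+1)^{2V}$; otherwise $s(\check{\mathcal F},n)\ge2^n-1$. Moreover, $D<\infty$ implies $V<\infty$.*

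**Proof** A matrix is determined by the trace of one member of $\mathcal P$ on $2n^2$ ordered pairs. A vector is determined by the traces of two level sets. Sauer's lemma gives both upper bounds.

For the first lower bound, put $n$ shattered pairs on the diagonal. For the second, a nonempty trace of $\{f\ge t\}$ equals the trace of $\{f\ge f(z)\}$, where $z$ is its lowest-scoring point. Finally, if $\mathcal L$ shatters $2n$ points, then $\mathcal P$ shatters any pairing of them. ■

We will work with a geometric form of the AUC. Let $Z$ be the set of instances in $S$. For $x\in Z$, let $v_x=(p_x,q_x)$ count the positive and negative occurrences of $x$. Write $[u,v]=u_1v_2-u_2v_1$. For $G\subseteq Z$, put
$$v_G=\sum_{x\in G}v_x,\qquad W_G(g)=\sum_{\{x,z\}\subseteq G}[v_x,v_z]\,g(x,z),\qquad W=W_Z .$$
If $S$ has exactly $m$ positive and $n$ negative examples, antisymmetry gives
$$\hat A(g;S)=\frac12+\frac{W(g)}{2mn}. \tag{1}$$
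Sorting instances by decreasing *positive fraction* $p_x/(p_x+q_x)$ maximizes every term of $W$ at once. Hence any maximizer of $W$ satisfies $g(x,z)=\operatorname{sign}[v_x,v_z]$ whenever this sign is nonzero.

## 3. Upper Bounds on the Compression Size

A *classification scheme of size $d$* for a set family $\mathcal C$ maps at most $d$ points and $d$ bits to a set. For every finite $Z$ and every $C\in\mathcal C$, some input with points in $Z$ must produce a set whose trace on $Z$ is $C\cap Z$. We use the following result.

**Theorem 5 (Moran and Yehudayoff, 2016)** *Every set family of VC dimension at most $V$, where $1\le V<\infty$, has a classification scheme of size $2^{O(V)}$.*

Any smaller scheme can be substituted below, such as the near-quadratic one of Cai et al. (2026).

Our first lemma replaces a ranking by a few blocks. It combines the pooling of adjacent violators (Ayer et al., 1955) with polygonal approximation of a concave ROC curve, as used by Clémençon and Vayatis (2009).

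**Lemma 6** *Let $S$ have exactly $m\ge1$ positive and $n\ge1$ negative examples, let $f$ be real-valued, and let $K\ge1$ be an integer. There is a partition of $Z$ into at most $6K$ blocks $G_1,G_2,\dots$ such that each $G_1\cup\dots\cup G_j$ is the trace of a level set of $f$, and*
$$W(\tilde f)\le\sum_{i<j}[v_{G_i},v_{G_j}]+\sum_j a_j$$
*for numbers $a_j\ge0$ satisfying*
$$a_j\le\max_gW_{G_j}(g),\qquad a_j\le\frac{mn}{K^3},\qquad\sum_ja_j\le\frac{mn}{K^2}.$$

**Proof** Divide $Z$ into levels on which $f$ is constant, listed from highest to lowest. While some level $B$ and the next level $B'$ satisfy $[v_B,v_{B'}]\le0$, merge them. This never decreases $W$.

Let $B_1,B_2,\dots$ be the final levels. Write $v_{B_i}=(mw_i\pi_i,\ nw_i(1-\pi_i))$ with $w_i>0$ and $0\le\pi_i\le1$. Then $\sum_iw_i=2$ and
$$[v_{B_i},v_{B_{i'}}]=mn\,w_iw_{i'}(\pi_i-\pi_{i'}),$$
so the $\pi_i$ are decreasing.

Tile $[0,2)$ in order by half-open intervals of lengths $w_i$. Cut the list of levels on both sides of each level whose interval contains a multiple of $1/K$. Also cut wherever $\lfloor K\pi_i\rfloor$ changes. There are at most $5K$ cuts, and the resulting pieces are the blocks.

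Let $a_j$ be the sum of $[v_{B_i},v_{B_{i'}}]$ over levels $i<i'$ in $G_j$. This gives the bound on $W(\tilde f)$ and the first bound on $a_j$. A block with one level has $a_j=0$. Any other block has total weight $w\le1/K$, and its values of $\pi$ differ by at most $1/K$. Thus $a_j\le mnw^2/(2K)\le mnw/(2K^2)$, which gives the remaining bounds. ■

Tying all instances within each block loses at most $\sum_j a_j$. The next lemma recovers this loss by moving a few instances. The new order need not resemble that of $f$.

**Lemma 7** *Let $G\subseteq Z$ be nonempty and let $t\ge1$ be an integer. There is a ranking $h$ of $G$, consisting of an ordered list of at most $4t$ instances with all remaining instances tied at one position in the list, such that*
$$W_G(\tilde h)\ge\min\{t^2,\ \max_gW_G(g)\}.$$

**Proof** Put $u=v_G$ and $e_x=[v_x,u]$. Suppose that a set $P$ of $t$ instances has $e_x\ge t$ for all $x\in P$. Place $P$ on top, sorted by positive fraction, and tie the rest. Then
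$$W_G(\tilde h)\ge[v_P,u-v_P]=\sum_{x\in P}e_x\ge t^2.$$
If $t$ instances have $e_x\le-t$, place them at the bottom in the same way.

Otherwise fewer than $2t$ instances have $|e_x|\ge t$. Also, fewer than $2t$ have $\|v_x\|_1>\|u\|_1/(2t)$. List the instances of both kinds. For unlisted $x$ and $z$, the identity $[v_x,v_z]\,u=e_xv_z-e_zv_x$ gives
$$|[v_x,v_z]|\,\|u\|_1\le|e_x|\,\|v_z\|_1+|e_z|\,\|v_x\|_1<\|u\|_1 .$$
The integer $[v_x,v_z]$ is therefore zero. So all unlisted instances have the same positive fraction, and sorting by positive fraction gives a maximizer of $W_G$ of the required form. ■

**Theorem 8** *For every class, $\kappa(\mathcal F,m,n)\le\mu$. If $\mathcal L$ has a classification scheme of size $d\ge1$, then*
$$\kappa(\mathcal F,m,n)=O\big((dmn)^{1/3}\big),\qquad\kappa^\circ(\mathcal F,m,n)=O\big(d^{2/3}\mu^{1/3}\big),$$
*with absolute constants. All three bounds are achieved by ranking decoders.*

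**Proof** We treat $m\le n$. The other case follows by exchanging the labels and reversing all orders.

For the first bound, send the instances with $p_x>0$, sorted by positive fraction, and put everything else at the bottom. This maximizes $W$. It also proves the other two bounds when $d\ge\mu$. So assume $d<\mu$, and let $f\in\mathcal F$ maximize the empirical AUC.

*General samples.* Apply Lemma 6 with $K=\lceil(mn/d^2)^{1/3}\rceil$, so that $a_j\le d^2$. Rank each block by Lemma 7 with $t=d$. Block $j$ then has internal value at least $a_j$. Concatenating the blocks gives a ranking of value at least $W(\tilde f)$.

For each block, send the classification message of its level set, its list, and the position of its tied remainder. With lengths written in unary, this has size $O(d)$ per block. The decoder assigns each $x\in\mathcal X$ to the first block whose decoded set contains it, or to the last block if there is none. It then applies the lists. The result has finitely many levels, so a real-valued function induces it. The total size is $O(dK)=O((dmn)^{1/3})$.

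*Simple samples.* Put $K=\lceil(m/d)^{1/3}\rceil$ and $t=\lceil m/K^2\rceil$. If $S$ has at most $t$ positives, send them all. Otherwise let $P$ consist of $t$ positives with the lowest values of $f$, and let $\theta=\max_Pf$. The set
$$Z'=\{x\in Z\setminus P:f(x)\ge\theta\}$$
contains all other positives. Let $n'$ be its number of negatives.

Moving $P$ to the top improves each of $tn'$ pairs by at least one and harms no pair. The instances outside $P\cup Z'$ are negatives below every positive, so they can be tied at the bottom at no cost.

Now replace the order on $Z'$ by the tied blocks of Lemma 6, or by one block if $n'=0$. This loses at most $mn'/K^2\le tn'$, so the final value is at least $W(\tilde f)$. Sending $P$ and the level sets takes size $O(t+dK)=O(d^{2/3}m^{1/3})$. ■

**Theorem 9** *If $D<\infty$, then $\kappa(\mathcal F,m,n)$ is bounded by a function of $D$.*

**Proof** Let $f$ maximize the empirical AUC. By Theorem 5, a bounded number of pairs and bits specifies a set $E\subseteq\mathcal X^2$ that agrees on $Z^2$ with $\{(x,z):f(x)>f(z)\}$. Send each pair as two examples. Then $g(x,z)=\mathbf 1_E(x,z)-\mathbf 1_E(z,x)$ agrees with $\tilde f$ on $Z^2$. ■

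This $g$ may be non-transitive away from the sample. If the classification scheme is proper, meaning that $E\in\mathcal P$, then $g$ is induced by a member of $\mathcal F$. See Chernikov (2026) for proper schemes.

When $\mathcal F$ is a vector space of dimension $d$, the usual support vector argument gives a ranking decoder directly. On $Z$, require $h(x)-h(z)\ge1$ if $f(x)>f(z)$, and $h(x)-h(z)\ge0$ if $f(x)=f(z)$. The solution of least Euclidean norm is determined by at most $d$ of these constraints.

## 4. Lower Bounds on the Compression Size

A decoder can read information from the identity of each kept instance. We remove this possibility by passing to instances that it can distinguish only by their order. David et al. (2016) also used Ramsey theory to rule out compression, for a different loss.

### 4.1 Homogeneous Sequences and Lattice Vectors

**Definition 10 (Homogeneous sequence)** *Fix a $k$-example decoder. A sequence of pairs $(x_1,z_1),\dots,(x_L,z_L)$ is homogeneous if the following holds. Whenever the instances of a message come from the pairs with indices $t_1,\dots,t_s$, where $s\le k$, the value $g(x_i,z_j)$ of its decoding depends on $(i,j)$ only through the signs of $i-j$, $i-t_a$ and $j-t_a$ for $a\le s$. We call $t_1,\dots,t_s$ the marked indices. A sequence of instances $x_i$ is homogeneous if the sequence $(x_i,x_i)$ is.*

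Homogeneity is inherited by subsequences.

**Lemma 11** *For every $k$-example decoder and every $L$, each sufficiently long sequence of pairs has a homogeneous subsequence of length $L$.*

**Proof** Given $t_1,\dots,t_s$, a message is specified by a member of each pair, the labels, and the side information. There are finitely many such choices. Color the tuple $(t_1,\dots,t_s,i,j)$ by the table that lists $g(x_i,z_j)$ for every choice.

Tuples of a fixed order type with $e$ distinct entries correspond to $e$-element sets of indices. Apply Ramsey's theorem for finite colorings of $e$-element sets once for each $s\le k$ and each order type. On the resulting subsequence, tuples of the same order type have the same color. ■

The exponent 2/3 comes from the convex lattice polygons of Jarník (1926). We need the following version of his construction. Put $\lambda(m,n)=\min\{m,n,(mn)^{1/3}\}$.

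**Lemma 12** *For all integers $m,n\ge1$ there are $N\ge\lambda(m,n)/8$ vectors $u_1,\dots,u_N$ with positive integer coordinates such that $[u_i,u_j]>0$ for $i<j$, $[u_i,u_{i+1}]=1$, and $\sum_iu_i\le(m,n)$ coordinatewise.*

**Proof** By symmetry assume $m\le n$. If $n\le m^2$, put $a=\lfloor(m^2/n)^{1/3}\rfloor$ and $b=\lfloor(n^2/m)^{1/3}\rfloor$. Otherwise put $a=1$ and $b=m$. In both cases $a^2b\le m$, $ab^2\le n$ and $ab\ge\lambda(m,n)/4$.

List the vectors in $\{1,\dots,a\}\times\{1,\dots,b\}$ with coprime coordinates, by decreasing positive fraction. Their number is at least $ab(1-\sum_{p\text{ prime}}p^{-2})\ge ab/2$. Their sum is at most $(a^2b,ab^2)$.

The triangle with vertices $0,u_i,u_{i+1}$ contains no other lattice point, since such a point would give a listed direction between $u_i$ and $u_{i+1}$. By Pick's theorem its area is $1/2$, so $[u_i,u_{i+1}]=1$. ■

### 4.2 The Three Regimes

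Every class with $V<\infty$ and $D=\infty$ contains a long series of comparisons that occupy disjoint ranges of scores. The proof is in Appendix A.

**Lemma 13** *Suppose $V<\infty$ and $D=\infty$. For every $k$-example decoder and every $R\ge1$, there are $f\in\mathcal F$ and a homogeneous sequence $(x_i,z_i)_{i\le2R}$, made of $4R$ distinct instances, such that:*

1. *$f(x_i)>f(z_i)$ if and only if $i$ is odd;*
2. *the closed intervals $I_i$ with endpoints $f(x_i)$ and $f(z_i)$ are pairwise disjoint.*

We can now classify all classes.

**Theorem 14** *Exactly one of the following cases applies to $\mathcal F$.*

1. *The coefficients $r(\mathcal F,n,n)$ are polynomially bounded. Then $\kappa(\mathcal F,m,n)=O(1)$.*
2. *They are not polynomially bounded, but $s(\check{\mathcal F},n)$ is. Then $\kappa(\mathcal F,m,n)=\Theta(\min\{\mu,(mn)^{1/3}\})$.*
3. *Neither is polynomially bounded. Then $\kappa(\mathcal F,m,n)=\Theta(\mu)$.*

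*The upper constants depend only on $D$ in case 1 and on $V$ in case 2. In cases 2 and 3 the upper bounds are achieved by ranking decoders. The lower bounds have absolute constants and hold for the number $k$ of examples used by any $k$-example decoder with slack zero.*

**Proof** By Lemma 4, the three cases are $D<\infty$; $V<\infty$ with $D=\infty$; and $V=\infty$. Theorems 5, 8 and 9 give the upper bounds. Fix a $k$-example decoder with slack zero.

*Case 2.* Take $u_1,\dots,u_N$ from Lemma 12 for $(\lfloor m/2\rfloor,\lfloor n/2\rfloor)$. Apply Lemma 13 with $R=\lfloor(N-1)/2\rfloor$. If $I_i$ is the $j$th highest interval, set
$$(v_{x_i},v_{z_i})=\begin{cases}(u_j,u_{j+1})&\text{if $i$ is odd},\\(u_{j+1},u_j)&\text{if $i$ is even}.\end{cases}$$
Each $u_j$ is used at most twice, so this defines an $(m,n)$-sample.

If $x$ belongs to a higher pair than $z$, then $[v_x,v_z]\ge0$ and $\tilde f(x,z)=1$. So $\tilde f$ maximizes every term of $W$ that involves two different pairs. The remaining terms of $W(g)$ add up to
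$$\sum_{a=1}^{R}\big(g(x_{2a-1},z_{2a-1})-g(x_{2a},z_{2a})\big). \tag{2}$$

For $g=\tilde f$, each summand is at least 1. For a decoded $g$, homogeneity makes a summand zero unless $2a-1$ or $2a$ is marked, so (2) is at most $2k$. Slack zero therefore forces $k\ge R/2=\Omega(\lambda(m,n))$.

*Case 3.* Apply Lemma 11 to a large set shattered by $\mathcal L$, obtaining homogeneous instances $x_1,\dots,x_{2\mu}$. Label them alternately. Some $f\in\mathcal F$ has empirical AUC 1, so some decoded $g$ does too.

Then $g(x_i,x_{i+1})$ and $g(x_{i+1},x_{i+2})$ are nonzero and opposite for every $i$. By homogeneity, one of $i,i+1,i+2$ must be marked. Hence $k\ge\lfloor2\mu/3\rfloor$. ■

Case 2 includes the nondecreasing functions on $\mathbb N$. They have $V=1$, and the pairs $(2i,2i-1)$ can be tied or separated independently.

Up to a logarithm, an example needs no large domain. By Lemma 12, each of the $2^{N-1}$ strict unimodal orders on $\{1,\dots,N\}$ is the unique maximizer of $W$ for some $(m,n)$-sample, where $N\ge\lambda(m,n)/8$. There are at most $(6N+3)^k$ messages of size $k$ on this domain. So a decoder of size $k$ with slack zero needs $k=\Omega(N/\ln N)$.

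### 4.3 Multimodal Ranking Functions

We next show that the dependence on $d$ in Theorem 8 is optimal, and that a polynomial lower bound persists when no instance is repeated.

**Definition 15 (Multimodal class)** *Let $\mathcal U_d$ be the class of functions on $\mathbb N$ whose level sets are unions of at most $d$ intervals.*

These level sets have VC dimension $2d$. Keeping the endpoints of the intervals in a trace gives a classification scheme of size $2d$.

The following configuration will be used three times. Given a $k$-example decoder and an integer $N$, choose homogeneous integers $x_1<\dots<x_M$, where $M=2dN$. Divide them into $2d$ consecutive *branches* of $N$ points. Define a *height* $\eta$ that runs through
$$\frac1{2N},\ \frac3{2N},\ \dots,\ \frac{2N-1}{2N}$$
upward on odd branches and downward on even branches. Extended as a step function, $\eta$ belongs to $\mathcal U_d$. Summing over ordered pairs of these $M$ points, put
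$$\overline W(g)=\sum_{x,z}\eta(x)g(x,z)=\frac12\sum_{x,z}(\eta(x)-\eta(z))\,g(x,z).$$

**Lemma 16** *Suppose $N=3\ell J$ for positive integers $\ell,J$, and $k\le dJ$. Every $g$ decoded from a message on these $M$ points satisfies*
$$\overline W(\tilde\eta)-\overline W(g)\ge\frac{M^2}{216J^2}.$$

**Proof** The difference equals $\frac12\sum_{x,z}\Delta(x,z)$, where
$$\Delta(x,z)=|\eta(x)-\eta(z)|-(\eta(x)-\eta(z))\,g(x,z)\ge0 .$$
Cut each branch into $J$ segments of $3\ell$ points. At least $dJ$ segments contain no marked point. Fix one of them.

Choose $z$ in another branch, with height equal to that of a point in the middle third of the segment. There are $(2d-1)\ell\ge d\ell$ choices. By homogeneity, $g(x,z)$ is constant as $x$ ranges over the segment.

For each $1\le i\le\ell$, the segment contains points of heights $\eta(z)+i/N$ and $\eta(z)-i/N$. Their two values of $\Delta(\cdot,z)$ add up to $2i/N$. The sum over the segment is therefore at least $\ell^2/N$. In total, the difference is at least
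$$\frac12\cdot dJ\cdot d\ell\cdot\frac{\ell^2}{3\ell J}=\frac{d^2\ell^2}{6}=\frac{M^2}{216J^2}.\qquad■$$

**Theorem 17** *For all $d\ge1$, with absolute constants,*
$$\kappa(\mathcal U_d,m,n)=\Theta\big(\min\{\mu,(dmn)^{1/3}\}\big),\qquad\kappa^\circ(\mathcal U_d,m,n)=\Theta\big(\min\{\mu,d^{2/3}\mu^{1/3}\}\big).$$
*The upper bounds use ranking decoders, and the lower bounds hold for $k$-example decoders.*

**Proof** Theorem 8 gives the upper bounds. For the lower bounds we may assume $\mu\ge2400d$. Otherwise we apply them to the subclass $\mathcal U_{\lfloor\mu/2400\rfloor}$ and obtain $\Omega(\mu)$.

*General samples.* Take $u_1,\dots,u_N$ from Lemma 12 for $(\lfloor m/(2d)\rfloor,\lfloor n/(2d)\rfloor)$. Our assumption gives $N\ge3$. In each branch, assign $u_j$ to the point of $j$th largest height. This defines an $(m,n)$-sample on which $\tilde\eta$ maximizes every term of $W$. A decoding $g$ that matches it must order all points of different heights as $\eta$ does.

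Suppose three consecutive points $x,x',x''$ of a branch are unmarked. Let $z$ lie in another branch and have the height of $x'$. Homogeneity gives $g(x,z)=g(x'',z)$, whereas $\tilde\eta(x,z)=-\tilde\eta(x'',z)\ne0$. This is a contradiction. Hence
$$k\ge2d\lfloor N/3\rfloor=\Omega\big(\min\{\mu,(dmn)^{1/3}\}\big).$$

*Simple samples.* Put $J=\lfloor(\mu/(2400d))^{1/3}\rfloor$, $\ell=400J^2$ and $N=3\ell J$. Then $M=2400dJ^3\le\mu$. Suppose $k\le dJ$.

Let $E_i=\sum_{j\le i}\eta(x_j)$. Include each $x_i$ once, with
$$p_{x_i}=\lfloor E_i\rfloor-\lfloor E_{i-1}\rfloor\in\{0,1\},\qquad q_{x_i}=1-p_{x_i}.$$
This sample has $M/2$ examples of each label. Since $[v_x,v_z]=p_x-p_z$, we have $W(g)=\sum_{x,z}p_xg(x,z)$. The sum of $p_x-\eta(x)$ over any run of consecutive points has absolute value less than 1.

For fixed $z$, the points split into at most $2k+3$ runs on which a decoded $g(\cdot,z)$ is constant. They split into at most $6d$ runs on which $\tilde\eta(\cdot,z)$ is constant. Therefore
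$$|W(g)-\overline W(g)|\le(2k+3)M,\qquad|W(\tilde\eta)-\overline W(\tilde\eta)|\le6dM .$$
As $2k+3+6d\le11dJ$, Lemma 16 gives
$$W(\tilde\eta)-W(g)\ge MdJ\left(\frac{2400}{216}-11\right)>0 .$$
No message matches $\eta$. So slack zero requires $k>dJ=\Omega(d^{2/3}\mu^{1/3})$. ■

### 4.4 Comparison with Lower Bounds for Other Losses

For the zero-one loss, David et al. (2016) proved that the compression size is either $O(\ln n\ln\ln n)$ or $\Omega(n)$, and that uniform convergence implies bounded size. Theorem 14 shows that both statements fail for the AUC.

The same authors obtained a linear lower bound for the squared loss, using real labels that are linearly independent over the rationals. Attias et al. (2024) ruled out bounded exact compression for linear regression with $\ell_p$ loss, $1<p<\infty$. Pabbaraju (2024) proved a lower bound of $(\ln n)^{1-o(1)}$ for a learnable multiclass problem.

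Our polynomial lower bounds need only two labels, apply to every class in their regime, and have matching upper bounds. Coregliano and Opich (2026) study compression for losses on tuples in the non-agnostic setting. We know of no earlier lower bound for compression of the AUC.

## 5. Generalization Bounds Obtainable from Compression

In this section $\mathcal X$ is countable, and $S$ consists of $n\ge2$ independent draws from each class-conditional distribution.

We use Theorem 5 of Agarwal et al. (2005). For a fixed $g$ and independent samples of sizes $m'$ and $n'$, it bounds the probability that $|\hat A-A|\ge t$ by $2e^{-2m'n't^2/(m'+n')}$. Its bounded-differences proof applies unchanged to preference functions. The standard compression argument then gives the following.

**Lemma 18** *Fix a decoder of size $k$, where $1\le k\le n/2$, and let $0<\delta<1$. With probability at least $1-\delta$, every $g$ decoded from a message drawn from $S$ satisfies*
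$$|\hat A(g;S)-A(g)|\le\frac kn+\sqrt{\frac{2\big(k\ln(6n+3)+\ln(2/\delta)\big)}{n}} .$$

**Proof** There are at most $(6n+3)^k$ choices of sample positions and bits. Fix one and condition on the examples at those positions. At least $n/2$ independent examples of each label remain. The AUC on them deviates from $A(g)$ by $t$ or more with probability at most $2e^{-nt^2/2}$. The omitted pairs form a fraction at most $k/n$ of all pairs. A union bound finishes the proof. ■

Suppose the decoder has slack $\epsilon$, and let $g$ be a decoding that meets this slack. Apply Lemma 18 to $g$, and the large deviation bound to one fixed, nearly optimal $f$. With probability at least $1/2$,
$$\sup_{f\in\mathcal F}A(f)-A(g)\le C\gamma,\qquad\text{where }\ \gamma=\epsilon+\sqrt{\frac{k\ln n}{n}} \tag{3}$$
and $C$ is an absolute constant. One might hope to avoid the lower bounds of Section 4 by allowing positive slack. The next result limits this tradeoff.

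**Theorem 19** *For every $k$-example decoder on $\mathbb N$ with $k\ge1$, and every $d\ge1$, there are finitely supported distributions $\mathcal D_{+1},\mathcal D_{-1}$ such that every $g$ decoded from a message on their support satisfies*
$$A(g)\le\sup_{f\in\mathcal U_d}A(f)-\frac1{108\lceil k/d\rceil^2}.$$
*The largest atom of these distributions can be made arbitrarily small.*

**Proof** Use Lemma 16 with $J=\lceil k/d\rceil$ and arbitrary $\ell$. Set $\mathcal D_{+1}(x)=2\eta(x)/M$ and $\mathcal D_{-1}(x)=2(1-\eta(x))/M$. By antisymmetry, $A(g)=1/2+2\overline W(g)/M^2$, which gives the inequality. Each atom has mass at most $2/M$, and $M$ grows with $\ell$. ■

**Corollary 20** *Suppose $d\ln n\le n$. Over all decoders of size $k\ge1$ and slack $\epsilon$ for $(\mathcal U_d,n,n)$, the infimum of the quantity $\gamma$ in (3) is*
$$\Theta\left(\Big(\frac{d\ln n}{n}\Big)^{2/5}\right).$$

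**Proof** By (1), the tied blocks of Lemma 6 give a ranking decoder of size $O(dK)$ and slack $1/(2K^2)$. Taking $K=\lceil(n/(d\ln n))^{1/5}\rceil$ proves the upper bound.

If $k>n/2$, then $\gamma=\Omega(1)$. Otherwise (3) and Theorem 19 give $\gamma=\Omega(\lceil k/d\rceil^{-2})$. This is $\Omega(1)$ when $k\le d$. When $k>d$,
$$\gamma^5=\gamma\cdot\gamma^4=\Omega\left(\frac{d^2}{k^2}\cdot\frac{k^2\ln^2n}{n^2}\right)=\Omega\left(\Big(\frac{d\ln n}{n}\Big)^2\right).\qquad■$$

### 5.1 Comparison with the Bounds of Agarwal et al. and Freund et al.

For $m=n$, Corollary 18 and Theorem 27 of Agarwal et al. (2005) bound the uniform deviation, with probability at least $1-\delta$, by
$$4\sqrt{\frac{\ln r(\mathcal F,2n,2n)+\ln(4/\delta)}{n}}\qquad\text{and}\qquad4\sqrt{\frac{\ln s(\check{\mathcal F},2n)+\ln(12/\delta)}{n}},$$
respectively. The second is their generalization of the bound of Freund et al. (2003).

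In case 1 of Theorem 14, both bounds and the compression guarantee (3) are $O(\sqrt{\ln n/n})$. In case 2, the first bound is vacuous and the second remains $O(\sqrt{\ln n/n})$, while (3) with zero slack has order $n^{-1/6}\sqrt{\ln n}$ at best. So exact compression yields the usual rate through (3) for precisely the classes where rank-shatter coefficients already yield it.

For $\mathcal U_d$, positive slack raises the exponent from $1/6$ to $2/5$. This still falls short of the $O(\sqrt{d\ln n/n})$ given by the second bound.

## 6. Conclusion and Open Questions

Exact compression for the AUC has three possible orders of size when instances may repeat and decoders may output preference functions. Polynomial growth of the rank-shatter coefficients is necessary and sufficient for bounded size. For multimodal functions we also found the sharp dependence on the number of modes, the cost on simple samples, and the best guarantee available from (3).

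Three questions remain.

1. Which orders of growth can $\kappa^\circ$ have? Theorem 17 settles the multimodal classes, but the lower bound in case 2 of Theorem 14 uses repeated instances.
2. What is the optimal dependence on $V$ itself? Theorem 8 is sharp in terms of the classification compression size of the level sets.
3. Can a variance-sensitive analysis of lossy compression recover the exponent $1/2$ for $\mathcal U_d$? Corollary 20 concerns only the guarantee (3), although Theorem 19 constrains every analysis.

## Appendix A. Proof of Lemma 13

Put $\omega=8V+1$, $B=4R\omega+1$ and $L=4RB$. The proof has three steps. The first is the bounded alternation argument familiar from model theory (see Simon, 2015).

**Step 1. Bounded alternation.** Since $D=\infty$, there are arbitrarily long sequences of pairs $(x_i,z_i)$ shattered by $\mathcal P$. In such a sequence $x_i\ne z_i$ for every $i$. By Lemma 11 we may take the sequence to be homogeneous.

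For any $V+1$ increasing indices, some pattern in $\{0,1\}^{V+1}$ is induced by no level set on the corresponding $x_i$. The same holds for the $z_i$. Color the index set by a choice of these two missing patterns. By Ramsey's theorem, pass to a subsequence of length $L$ on which the color is constant.

A binary sequence with $2V+1$ changes contains every pattern of length $V+1$ as a subsequence. Hence the indicator of any level set changes at most $2V$ times along the $x_i$, and at most $2V$ times along the $z_i$. This also holds for sets $\{f>t\}$, which agree with level sets on any finite set.

**Step 2. Bounded overlap.** By shattering, choose $f\in\mathcal F$ with $f(x_i)>f(z_i)$ exactly for odd $i$. Let $I_i$ be the closed interval between these two values. Fix $t\in\mathbb R$ and put
$$\sigma_i=\big(\operatorname{sign}(f(x_i)-t),\ \operatorname{sign}(f(z_i)-t)\big).$$
By Step 1, the sequence $\sigma_i$ changes at most $8V$ times.

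If $t\in I_i$, then $\sigma_i$ is neither $(1,1)$ nor $(-1,-1)$. Each of the other seven values determines the sign of $f(x_i)-f(z_i)$. That sign differs between consecutive indices, so $\sigma_{i+1}\ne\sigma_i$ unless $i=L$. Thus every $t$ lies in at most $\omega$ intervals.

When two closed intervals meet, one contains the left endpoint of the other. So at most $\omega L$ pairs of the intervals meet.

**Step 3. Selection.** Split the indices into $2R$ consecutive groups of size $2B$. From group $j$, independently choose a uniformly random index with the parity of $j$. Any two given indices are both chosen with probability at most $B^{-2}$. The expected number of intersecting pairs among the chosen intervals is therefore at most
$$\frac{\omega L}{B^2}=\frac{4R\omega}{B}<1 .$$
Some choice has none. The chosen subsequence is homogeneous, its parities alternate starting with an odd index, and its intervals are disjoint. Disjointness and $x_i\ne z_i$ make its $4R$ instances distinct. ■
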